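# Geometry-Independent Convergence and the Minimax Rate of Private Federated Learning on Compact Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pautrel et al. (2026) showed that federated learning on a compact submanifold admits a record-level privacy guarantee that ignores the geometry. Their convergence bound does depend on the geometry. It decays as $T^{-1/2}$ in the number of rounds, with constants that grow polynomially in the inverse reach and in the ambient dimension. We remove both dependences. With the same participation model and privacy accounting, our method reaches a squared gradient norm of $\tilde O(T^{-2/3})$, up to the clipping bias, on every compact $C^1$ submanifold. The only property of the manifold in the bound is its dimension $d$. For $n$ clients with $m$ records each, under $\mu$-Gaussian differential privacy, the bound becomes
$$\tilde O\big((\ell_f\Delta G\,\Gamma)^{2/3}+G^2\Gamma\big),\qquad \Gamma=\frac{d}{nm^2\mu^2},$$
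where $G$, $\ell_f$ and $\Delta$ bound the ambient gradient, its Lipschitz constant and the initial gap. For every $d\ge2$ and $\mu\le1$, we prove that this is the minimax rate over compact submanifolds, up to logarithmic factors. The lower bound covers all interactive protocols, including those with a trusted curator.

## 1 Introduction

### 1.1 Setting and motivation

Orthogonality and subspace constraints place the parameters of many models on a submanifold of a Euclidean space. When the training records belong to clients who do not trust the server, every message must be randomised. We ask how much accuracy this costs, and which features of the manifold determine the cost.

The dimension must matter, as it does in flat space. Existing guarantees also charge for the way the manifold bends. Restricted to a manifold of reach $2\gamma$, a loss with ambient smoothness $\ell_f$ and gradient bound $G$ has smoothness constant $L_{\mathcal M}=\ell_f+G/(2\gamma)$. A bound stated with $L_{\mathcal M}$ degenerates as $\gamma\to0$, even for linear losses. We show that this charge can be avoided.

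### 1.2 Related work

Private Riemannian optimisation was developed by Han et al. (2024) and Utpala et al. (2023), and brought to the federated setting by Huang et al. (2026). The closest work is DP-RFedProj (Pautrel et al., 2026), whose convergence theorem covers partial participation, heterogeneous clients and clipping. These methods all release noisy tangent vectors.

In Euclidean space, privatising gradient differences improves the squared gradient norm from order $\Gamma^{1/2}$ to order $\Gamma^{2/3}$ (Tran and Cutkosky, 2022; Arora et al., 2023; Murata and Suzuki, 2023). Lowy et al. (2023) obtain this rate without a trusted server, together with a lower bound of order $\Gamma$. With a trusted curator and a minimiser in a fixed bounded set, Lowy et al. (2024) reach $\tilde O(d^{1/3}\Gamma)$.

Without privacy, Xu et al. (2019) analyse projected stochastic gradient methods on arbitrary closed sets. Their argument needs no reach. It measures gradient errors in the ambient norm, so Gaussian noise would cost the ambient dimension $D$. Thus one line of work pays for the reach and the other for $D$ (Table 1).

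To avoid both, we must use a Gaussian release along directions that depend on its own noise. This difficulty is familiar from adaptive data analysis (Dwork et al., 2015). Nikolov and Tang (2026) study it for factorisation mechanisms that answer adaptive linear queries. Section 3.3 builds the tool we need from ideas in that area.

**Table 1.** Squared gradient norm at a fixed budget and full participation. Logarithms are omitted, and $(\varepsilon,\delta)$ guarantees are read with $\mu\approx\varepsilon/\sqrt{\log(1/\delta)}$. The second row evaluates the leading terms of (2).

| Work | Domain | Upper bound | Lower bound |
|---|---|---|---|
| Lowy et al. (2023) | $\mathbb R^d$ | $(\ell_f\Delta G\Gamma)^{2/3}+G^2\Gamma$ | $G^2\Gamma$ |
| Pautrel et al. (2026) | compact, reach $\ge2\gamma$ | $G\sqrt{(\ell_f+G/\gamma)\Delta\Gamma}$ | none |
| **This paper** | **compact, $C^1$** | $(\ell_f\Delta G\Gamma)^{2/3}+G^2\Gamma$ | **matching** |

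### 1.3 Contributions

- **A convergence bound that depends on the manifold only through its dimension.** Theorem 3 contains no reach, curvature, volume or ambient dimension, even inside logarithms. It also improves the rate from $T^{-1/2}$ to $\tilde O(T^{-2/3})$. The faster exponent comes from the known technique of gradient differences. To our knowledge, the independence from the geometry is new.
- **The minimax rate.** Corollary 4 and Theorem 5 determine the optimal error at a fixed budget, up to logarithms, jointly in $d,n,m,\mu,G,\ell_f$ and $\Delta$. The exponent $2/3$ is already optimal on surfaces with a single client.
- **A separation from tangent releases.** Proposition 6 shows that DP-RFedProj cannot satisfy our bound at the same noise level, whatever its local optimiser or aggregation rule.

Section 2 gives the background and Section 3 the method. Sections 4–6 state the guarantees, with the longer proofs in the appendices.

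## 2 Background

### 2.1 Riemannian geometry

Let $\mathcal M\subset\mathbb R^D$ be a compact embedded $C^1$ submanifold without boundary, of dimension $d\ge1$, with the induced metric. We write $P_W$ for the orthogonal projector onto a subspace $W$, and $P_x$ when $W=T_x\mathcal M$. Thus $\operatorname{grad}F(x)=P_x\nabla F(x)$.

The map $\Pi$ is a fixed measurable selection of a nearest point of $\mathcal M$. The *reach* is the largest distance from $\mathcal M$ within which nearest points are unique. It may be zero here.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.2 Federated learning and differential privacy

Client $i\in[n]$ holds records $z_{i,1},\dots,z_{i,m_i}$. For a function $\phi$ of one record, put
$$\bar\phi_i=\frac1{m_i}\sum_{l}\phi(z_{i,l}),\qquad \bar\phi=\frac1n\sum_i\bar\phi_i .$$
The objective $F(x)$ is this average for $\phi=f(x;\cdot)$.

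**Assumption 1.** For every record $z$, $\|\nabla f(\cdot;z)\|\le G$ on $\mathcal M$, and $\nabla f(\cdot;z)$ is $\ell_f$-Lipschitz on $\operatorname{conv}(\mathcal M)$. A public constant $\Delta>0$ bounds $F(x_0)-\min_{\mathcal M}F$.

There are at most $T$ rounds. In each, the server samples $k$ clients uniformly without replacement. Each sampled client draws $\tau$ independent minibatches, each a uniform $B$-subset of its records. Put
$$\bar\rho=\frac1n\sum_i\frac{m_i-B}{B(m_i-1)}.$$
In this factor and in $\frac{n-k}{n-1}$, we read $0/0$ as $0$.

Privacy is required of the whole transcript under substitution of one record. We use the trade-off functions of Dong et al. (2022). A protocol is $\mu$-GDP if adjacent databases are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, whose trade-off function is $G_\mu$. The operator $C_q$ denotes subsampling at rate $q$, and $\otimes$ denotes composition. Finally, $\operatorname{clip}_C(u)=u\min\{1,C/\|u\|\}$.

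### 2.3 Existing approach: DP-RFedProj

DP-RFedProj accesses the data through releases
$$\frac1B\sum_{z\in\mathcal B}\operatorname{clip}_C(\operatorname{grad}f(x;z))+P_x\xi,\qquad \xi\sim\mathcal N(0,\sigma_{\rm dp}^2I_D).\tag{1}$$
Clients take local projected steps, and the server projects an average of the results. On a smooth manifold of reach at least $2\gamma$, with aggregate stepsize $\alpha$, Pautrel et al. (2026) bound the average squared gradient norm by a multiple of
$$\frac{\Delta}{\alpha T}+L_{\mathcal M}\alpha V_0+\beta_C^2+A\alpha^2,\tag{2}$$
up to a correction for rare large noise draws. Here
$$V_0=\frac1k\Big[\frac{n-k}{n-1}(\sigma_{\rm het}+\sigma_{\rm clip})^2+\frac{\bar\rho\sigma_{\rm st}^2+d\sigma_{\rm dp}^2}{\tau}\Big]$$
collects the client, minibatch and privacy variances, and $\beta_C$ is the clipping bias.

### 2.4 Limitations of the tangent pipeline

1. **Reach.** Both $L_{\mathcal M}$ and $A$ deteriorate as the manifold bends.
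2. **Ambient dimension.** The stepsize must satisfy $\alpha\lesssim\gamma/(C+\sigma_{\rm dp}\sqrt D)$, and $A$ grows polynomially with $D$.
3. **Rate.** For every $\alpha$, the expression (2) is at least $\sqrt{L_{\mathcal M}\Delta V_0/T}$.

## 3 Private Federated Learning with Tested Projections

### 3.1 Structural properties

The method uses a vector field $v(x;z)\in\mathbb R^D$, with average $\bar v(x)$, and a constant $L>0$. For all $x,y\in\mathcal M$ and all $z$, we require:

- **(P1)** $P_xv(x;z)=\operatorname{grad}f(x;z)$ and $\|v(x;z)-v(y;z)\|\le L\|x-y\|$.
- **(P2)** $F(y)\le F(x)+\langle\bar v(x),y-x\rangle+\frac L2\|y-x\|^2$.

Our main choice is $v=\nabla f$. By Assumption 1, it satisfies both properties with any positive $L\ge\ell_f$, on every manifold. The general form serves only for comparison with (2).

Consider a step $x^+=\Pi(x-u/(4L))$, where $u$ estimates $\bar v(x)$. The decrease of $F$ depends on the error of $u$ along the chord $x^+-x$. Stationarity at $x^+$ depends on its error along $T_{x^+}\mathcal M$. Hence $u$ needs to be accurate only on
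$$W=T_{x^+}\mathcal M+\mathbb R(x^+-x),\qquad \dim W\le d+1.\tag{3}$$

The obstacle is that $W$ depends on $u$. If $u=g+s\xi$ with $\xi$ standard Gaussian, then even the line $W=\mathbb Ru$ gives $\|P_W(u-g)\|\ge s\|\xi\|-2\|g\|$, which is of order $s\sqrt D$ for large $D$. The server therefore never projects the noisy vector itself.

### 3.2 Privatised client messages

A *query* is a map $\phi$ from records to $\mathbb R^D$ with $\|\phi\|\le C$. A sampled client answers it with
$$\frac1\tau\sum_{l=1}^{\tau}\Big(\frac1B\sum_{z\in\mathcal B_l}\phi(z)+\xi_l\Big),\qquad \xi_l\overset{\rm iid}{\sim}\mathcal N(0,\sigma_{\rm dp}^2I_D).\tag{4}$$
To *measure* $\phi$ over $K'$ rounds, the server averages the $kK'$ answers it receives. The result is
$$Y=g+s\xi,\qquad \|g\|\le C,\qquad s^2=\frac{\sigma_{\rm dp}^2}{k\tau K'},\tag{5}$$
where $g$ is the sampled mean of $\phi$ and $\xi$ is an independent standard Gaussian vector.

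### 3.3 Server-side estimation

Fix a failure probability $\zeta\in(0,1)$ and set
$$r=d+1,\quad Q=T+\Big\lceil\frac{k\tau TC^2}{\sigma_{\rm dp}^2}\Big\rceil,\quad N=\lceil\log Q\rceil,\quad H=3r+\log\frac{32NQT}{\zeta},\quad \tilde d=196N^3H .$$
Thus $\tilde d$ equals $d$ up to logarithms of the protocol parameters.

From each measurement (5), the server builds a *layered estimator* as follows.

**Initialisation.** Put $\sigma=s\sqrt N$ and $\epsilon=6\sigma\sqrt H$. Draw independent standard Gaussian vectors $\xi'_1,\dots,\xi'_N$, with average $\bar\xi'$. Set $y_0=0$ and
$$y_l=Y+\sigma(\xi'_l-\bar\xi'),\qquad c_l=0,\qquad l=1,\dots,N.$$
At any time, the value of the estimator is $\sum_lc_l$.

**Test.** A test specifies a subspace $W$ of dimension at most $r$, with an orthonormal basis. Each layer $l$ computes
$$R_l=P_W(y_l-y_{l-1}-c_l).$$
If $\|R_l\|>2\epsilon$, the layer rounds the coordinates of $R_l/\|R_l\|$ towards zero, to multiples of $1/(2\sqrt r)$. It then updates $c_l\leftarrow c_l+\epsilon w$, where $w$ is the rounded vector. The test *passes* if no layer updates.

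Splitting one Gaussian observation into independent ones is standard (Rasines and Young, 2023). Updating only on mistakes follows Hardt and Rothblum (2010) and Gupta et al. (2012). The analysis uses the description-length argument of Dwork et al. (2015), applied to each pair of neighbouring layers.

### 3.4 Algorithm

We use gradient differences (Fang et al., 2018), arranged in a binary tree (Asi et al., 2021), with noise proportional to the distance travelled (Arora et al., 2023).

The parameters are a number of steps $J$, an epoch length $2^h$ dividing $J$, and an integer $K\ge1$. The *level* $b(j)$ of an index $j\ge0$ is the largest $b\le h$ with $2^b\mid j$. Indices of level $h$ are *anchors*. Any other index has a parent $j^-=j-2^{b(j)}$. The chain $\mathcal C(j)$ consists of $j$ and its ancestors, up to and including the first anchor.

Set $K_j=\lceil2^{(3b(j)-h)/2}K\rceil$. For an anchor, define
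$$\lambda_j=1,\qquad \phi_j(z)=\operatorname{clip}_C(v(x_j;z)).$$
For any other index, define
$$\lambda_j=\frac{L\|x_j-x_{j^-}\|}{C},\qquad \phi_j(z)=\operatorname{clip}_C\Big(\frac{v(x_j;z)-v(x_{j^-};z)}{\lambda_j}\Big),$$
with $\phi_j=0$ if $\lambda_j=0$. By (P1), this second clip is inactive.

**Algorithm 1 (DP-RFedTest).** For $j=0,\dots,J-1$:

1. Measure $\phi_j$ over $K_j$ rounds and initialise its layered estimator, whose current value is denoted $u_j$.
2. Form $u=\sum_{i\in\mathcal C(j)}\lambda_iu_i$, the candidate $x^+=\Pi(x_j-u/(4L))$, and the subspace (3) with $x=x_j$.
3. Test every estimator in $\mathcal C(j)$ on this subspace. If all tests pass, set $x_{j+1}=x^+$. Otherwise return to line 2.

Return $\hat x$ drawn uniformly from $x_1,\dots,x_J$. If the run would need more than $Q$ candidates in total, stop and return $x_0$.

Lines 2 and 3 involve no communication. Each sampled client sends one vector per round and evaluates at most two gradients per sampled record. The server computes at most $Q$ projections.

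## 4 Privacy Analysis

The accounting is the same as for DP-RFedProj.

**Proposition 1.** Let $q=B/\min_im_i$ and $\mu_0=2C/(B\sigma_{\rm dp})$. If $\sum_jK_j\le T$, the transcript of Algorithm 1 is $C_q(G_{\mu_0})^{\otimes T\tau}$-DP.

*Proof.* Given the earlier messages and the server's randomness, the current query is fixed and bounded by $C$. Each summand of (4) is then a Gaussian mechanism of sensitivity $2C/B$, applied to a hidden uniform minibatch. It is $C_q(G_{\mu_0})$-DP by the subsampling theorem of Dong et al. (2022). The client holding the substituted record produces at most $T\tau$ summands, and the conditional laws of all other summands are unchanged. Adaptive composition and post-processing give the claim. ∎

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 2.** There are public constants $\sigma_{\rm b},\sigma_{\rm w}$ such that, for all $x\in\mathcal M$, the query $\phi=\operatorname{clip}_C(v(x;\cdot))$ satisfies
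$$\frac1n\sum_i\|\bar\phi_i-\bar\phi\|^2\le\sigma_{\rm b}^2,\qquad \max_i\frac1{m_i}\sum_l\|\phi(z_{i,l})-\bar\phi_i\|^2\le\sigma_{\rm w}^2 .$$

This always holds with $\sigma_{\rm b}=\sigma_{\rm w}=C$. For the same query, let $\beta_C=\sup_x\|\bar\phi-\bar v(x)\|$. With $v=\nabla f$, this bias vanishes when $C\ge G$. Define
$$V=\frac1k\Big[\frac{n-k}{n-1}\sigma_{\rm b}^2+\frac{\bar\rho\sigma_{\rm w}^2+\tilde d\sigma_{\rm dp}^2}{\tau}\Big],\qquad \nu^2=\frac1k\Big[\frac{n-k}{n-1}+\frac{\bar\rho+\tilde d\sigma_{\rm dp}^2/C^2}{\tau}\Big].$$

### 5.2 Noise control on adaptive subspaces

**Lemma 2.** Consider a layered estimator built from (5), with $g$ fixed and $K'\le T$. Suppose it undergoes at most $Q$ tests. The tests, and the decision to stop, may depend on its earlier values, on earlier test outcomes and on independent randomness. With probability at least $1-\zeta/T$, at most $C^2/s^2$ tests fail, and every passed test satisfies
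$$\Big\|P_W\Big(\sum_lc_l-g\Big)\Big\|\le s\sqrt{\tilde d}.\tag{6}$$

No regularity is asked of the rule that selects $W$. This is why the reach plays no role below.

### 5.3 Main results

Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $\max\{1,x\}$. We choose
$$J_\star=\max\Big\{\Big(\frac{L\Delta T}{V}\Big)^{1/2},\Big(\frac{L\Delta T^2}{V\nu^2}\Big)^{1/3}\Big\},$$
$$J=\big\lfloor\min\{J_\star,T/4\}\big\rfloor_2,\qquad K=\Big\lfloor\frac T{4J}\Big\rfloor,\qquad 2^h=\Big\lfloor\min\Big\{J,\frac K{216\nu^2}\Big\}\Big\rfloor_2.\tag{7}$$

**Theorem 3.** Let $\mathcal M$ be any compact $C^1$ submanifold of dimension $d$. Suppose that Assumptions 1–2 and (P1)–(P2) hold. For all $T\ge4$ and $C,\sigma_{\rm dp}>0$, Algorithm 1 with parameters (7) uses at most $T$ rounds and satisfies
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\lesssim\frac{L\Delta+V}{T}+\min\Big\{\Big(\frac{L\Delta V}{T}\Big)^{1/2},\Big(\frac{L\Delta\,\nu\sqrt V}{T}\Big)^{2/3}\Big\}+\beta_C^2+\zeta G^2 .$$
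In particular, this holds with $v=\nabla f$ and any positive $L\ge\ell_f$.

With $\zeta=1/T$ and the other parameters fixed, the rate is $\tilde O(T^{-2/3})+O(\beta_C^2)$.

**Comparison with (2).** With $v=\nabla f$, the constant $L_{\mathcal M}$ is replaced by $\ell_f$. The variances and the clipping bias are then those of the ambient gradients, which can exceed their tangent counterparts.

If the reach is at least $2\gamma$, one may instead take $v=\operatorname{grad}f$ and $L=L_{\mathcal M}$. Property (P2) is then the descent inequality of Deng and Hu (2025, Lemma 4.2). Property (P1) follows from $\|P_x-P_y\|_{\rm op}\le\|x-y\|/(2\gamma)$, a consequence of the tangent-variation bound of Boissonnat et al. (2019). The auxiliary lemmas of Pautrel et al. (2026) allow $\sigma_{\rm b}=\sigma_{\rm het}+\sigma_{\rm clip}$ and $\sigma_{\rm w}=\sigma_{\rm st}$, and $\beta_C$ is the same as theirs. The first branch of the minimum then recovers the optimised leading terms of (2), up to logarithms and without $A$ or $D$. The second branch is polynomially faster in $T$.

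**Fixed privacy budget.** Suppose that every client holds $m$ records, and define
$$\Gamma=\frac d{nm^2\mu^2},\qquad \mathcal R=\min\big\{G^2,\ (\ell_f\Delta G\,\Gamma)^{2/3}+G^2\Gamma\big\}.$$

**Corollary 4.** Under Assumption 1, on every compact $C^1$ submanifold of dimension $d$, there is a $\mu$-GDP protocol with
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\lesssim\mathcal R\,\log^4(2+nm^2\mu^2).$$
It uses $O(1+\ell_f\Delta/\mathcal R)$ rounds at full participation.

If the server may schedule $k$ clients of its choice per round, each full round can be split into $\lceil n/k\rceil$ rounds with the same error and privacy.

**Interpretation.** The rate and the number of rounds are those of the flat case, up to logarithms. Losses that are linear in the ambient variable, such as PCA over projectors, have $\ell_f=0$. They reach $\tilde O(G^2\Gamma)$ in a constant number of rounds on every manifold.

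### 5.4 Outline of the proof of Theorem 3

**Step 1: termination.** By Lemma 2, with high probability the server accepts all $J$ steps before reaching its limit of $Q$ candidates.

**Step 2: one projection.** The optimality of a nearest point controls both the decrease of $F$ and the new gradient, in terms of the error on the subspace (3).

**Step 3: accumulated error.** The error of a measured difference is proportional to the distance travelled, so the decrease of $F$ absorbs it. Only the errors at the anchors remain.

**Step 4: tuning.** The choice (7) balances these errors against the number of steps.

Appendix A gives the details.

## 6 Lower Bounds

A *protocol* exchanges any fixed finite number of messages. The earlier messages determine the next sender. Each message is computed from the earlier messages, the sender's private randomness and, for a client, its own records. The output $\hat x\in\mathcal M$ is part of the transcript. There is no restriction on computation or on the form of the messages.

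**Theorem 5.** Let $d\ge2$, $n,m\ge1$, $0<\mu\le1$, $G,\Delta>0$ and $\ell_f\ge0$. There are a compact $C^\infty$ submanifold of dimension $d$ and a loss with the constants $G,\ell_f$ of Assumption 1 such that the following holds. For every $\mu$-GDP protocol, some database with $\max_{\mathcal M}F-\min_{\mathcal M}F\le\Delta$ satisfies
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\gtrsim\mathcal R .$$

The case $n=1$ is that of a trusted curator. The proof builds a surface whose circumference doubles at each unit of height. A hidden valley leads to the minimum and a hidden ridge to the maximum, and the gradient is large everywhere else. Finding a nearly critical point then reveals many bits about the data.

Exponential volume growth was used for oracle lower bounds by Hamilton and Moitra (2021) and Criscitiello and Boumal (2022). The information step is a packing argument in the style of Bun and Steinke (2016).

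The next result shows that, at a given noise level, the geometry-independent bound cannot be obtained from the releases (1).

**Proposition 6.** Let $d\ge1$ and $\Gamma'=d\sigma_{\rm dp}^2/(k\tau TG^2)\in(0,1]$. There are a compact $C^\infty$ submanifold of dimension $d$ and a linear loss with $\|\nabla f\|\le G$ such that the following holds. Consider any method that accesses the data only through at most $k\tau T$ releases (1), at adaptively chosen points. On some database of identical records,
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\gtrsim G^2(\Gamma')^{2/3}.$$

On these databases, Theorem 3 with $v=\nabla f$, $C=G$, $\zeta=\Gamma'/2$ and small $L$ gives $\tilde O(G^2\Gamma')$.

## 7 Conclusion

The convergence of private federated learning on a compact submanifold can be made independent of everything about the manifold except its dimension. The resulting rate at a fixed budget is minimax optimal up to logarithms.

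Three limitations remain. First, the guarantee concerns a new algorithm, in which clients spend their minibatches at broadcast points instead of taking local steps. It needs nearest points to be computable away from the manifold, as they are for the Stiefel and Grassmann manifolds. Second, the constants and logarithmic factors are not optimised, and we report no experiments. Third, the lower bound is a worst case over manifolds and is proved for GDP. A particular manifold, or a single $(\varepsilon,\delta)$ constraint, may permit a faster rate.

## A Proofs for the convergence analysis

### A.1 Proof of Lemma 2

The vectors $y_1,\dots,y_N$ are jointly Gaussian with mean $g$. Their cross-covariances are
$$\big(s^2+\sigma^2(\delta_{ll'}-1/N)\big)I_D=\sigma^2\delta_{ll'}I_D.$$
Hence $y_l=g+\sigma\xi_l$ with independent standard Gaussian vectors $\xi_l$. Condition on the tester's independent randomness. Let $a_l$ be the total number of updates of layer $l$, and put $a_{N+1}=0$ and $c_{N+1}=0$.

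**Rounding.** A rounded vector $w$ has norm at most $1$ and lies within $1/2$ of $R_l/\|R_l\|$. Thus, at an update,
$$\langle y_l-y_{l-1}-c_l,w\rangle=\langle R_l,w\rangle\ge\|R_l\|/2>\epsilon .$$
The coordinates of $2\sqrt r\,w$ form an integer vector of $\ell_1$-norm at most $2r$. The number of such vectors is at most $e^{2r}\big(\sum_{i\in\mathbb Z}e^{-|i|}\big)^r\le e^{3r}$.

**Potential.** The quantity $2\langle y_l-y_{l-1},c_l\rangle-\|c_l\|^2$ starts at zero. Each update increases it by at least $2\epsilon^2-\epsilon^2$. If $a_l\ge1$, the final vector $c_l$ is therefore nonzero, and
$$a_l\epsilon^2\le2\langle y_l-y_{l-1},c_l\rangle-\|c_l\|^2\le\big\langle y_l-y_{l-1},\,c_l/\|c_l\|\big\rangle^2.\tag{8}$$

**Description length.** Fix $l$ and condition on all $\xi_{l'}$ with $l'\ne l$. Only layers $l$ and $l+1$ read $\xi_l$. Record each update of these two layers by its test index, its layer and its integer vector.

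Given any such list, we can replay the interaction without $\xi_l$: these two layers follow the list, and the tester and the other layers follow their own rules. The list recorded in the actual run reproduces that run.

There are at most $(2Qe^{3r})^a$ lists of length $a$. Each determines two final vectors $c_l,c_{l+1}$ that do not depend on $\xi_l$, and both vanish when $a=0$. For a fixed vector $c$,
$$\Pr\big(\langle\xi_l,c\rangle^2>2aH\|c\|^2\big)\le2e^{-aH}.$$
Since $2Qe^{3r-H}=\zeta/(16NT)$, a union bound over layers and lists has total probability at most
$$4N\sum_{a\ge1}\Big(\frac\zeta{16NT}\Big)^a\le\frac\zeta{2T}.$$
Outside this event, the final vectors of the actual run satisfy
$$\langle\xi_l,c\rangle^2\le2H(a_l+a_{l+1})\|c\|^2,\qquad c\in\{c_l,c_{l+1}\},\quad 1\le l\le N.\tag{9}$$

**Geometric decay.** For $l\ge2$, we have $y_l-y_{l-1}=\sigma(\xi_l-\xi_{l-1})$. By (8) and (9),
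$$36\sigma^2Ha_l\le4\sigma^2H(a_{l-1}+2a_l+a_{l+1}),$$
that is, $7a_l\le a_{l-1}+a_{l+1}$. This also holds when $a_l=0$. Backward induction from $a_{N+1}=0$ gives $a_l\le a_{l-1}/6$.

For $l=1$, we have $y_1-y_0=g+\sigma\xi_1$, so
$$36\sigma^2Ha_1\le2C^2+4\sigma^2H(a_1+a_2).$$
Hence $a_1\le C^2/(14s^2)$, and the number of failed tests is at most $\sum_la_l\le C^2/s^2$. Moreover $C^2/s^2\le Q\le6^N$, so $a_N\le6/14$. The last layer therefore never updates.

**Accuracy.** The replay with $l=N$ and the empty list produces at most $Q$ subspaces, all independent of $\xi_N$. By Gaussian concentration, with probability at least $1-\zeta/(2T)$ they all satisfy
$$\|P_W\xi_N\|\le\sqrt r+\sqrt{2\log(2QT/\zeta)}\le2\sqrt H .$$
When $a_N=0$, this replay is the actual run. At a passed test, summing the residuals gives $\|P_W(y_N-\sum_lc_l)\|\le2N\epsilon$. Consequently
$$\Big\|P_W\Big(\sum_lc_l-g\Big)\Big\|\le2N\epsilon+2\sigma\sqrt H\le14N^{3/2}\sqrt H\,s=s\sqrt{\tilde d}.\qquad∎$$

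### A.2 Proof of Theorem 3

**Step 1: termination.** The anchors use $JK$ rounds in total. There are $J/2^{b+1}$ indices of each level $b<h$, and together they use at most
$$J+\frac{JK}2\sum_{b<h}2^{(b-h)/2}\le3JK$$
rounds. Thus $\sum_jK_j\le4JK\le T$.

Write the $j$th measurement as $Y_j=g_j+s_j\xi_j$. Condition on the earlier steps and on the sampling in this measurement, which fixes $g_j$. The rest of the algorithm reads $Y_j$ only through $u_j$ and the outcomes of its tests, and all later randomness is independent. Lemma 2 therefore applies to each estimator.

With probability at least $1-\zeta$, its conclusions hold for all of them. The number of rejected candidates is then at most $\sum_jC^2/s_j^2\le Q-T$, so the algorithm does not stop early.

Let $\mathcal F_j$ be generated by everything preceding measurement $j$. Let $\mathcal G_j\in\mathcal F_j$ be the event that steps $0,\dots,j-1$ were completed and that all tests passed during them satisfied (6). These events decrease with $j$, and $\Pr(\mathcal G_J)\ge1-\zeta$.

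**Step 2: one projection.** We follow the proximal-gradient argument of Xu et al. (2019), keeping track of the directions in which the error matters. For the candidate accepted at step $j$, put
$$\delta_j=x_{j+1}-x_j,\qquad e_j=\|P_W(u-\bar v(x_j))\|.$$
The point $x_{j+1}$ minimises the distance to $x_j-u/(4L)$ over $\mathcal M$. Comparison with $x_j$ and first-order optimality give, respectively,
$$\langle u,\delta_j\rangle\le-2L\|\delta_j\|^2,\qquad P_{x_{j+1}}(u+4L\delta_j)=0.$$
Since $\delta_j\in W$, property (P2) yields
$$F(x_{j+1})-F(x_j)\le-\tfrac32L\|\delta_j\|^2+e_j\|\delta_j\|\le-L\|\delta_j\|^2+\frac{e_j^2}{2L}.\tag{10}$$
Since $T_{x_{j+1}}\mathcal M\subset W$, property (P1) yields
$$\|\operatorname{grad}F(x_{j+1})\|\le\|\bar v(x_{j+1})-\bar v(x_j)\|+e_j+\|P_{x_{j+1}}u\|\le5L\|\delta_j\|+e_j.\tag{11}$$

Define
$$S=L^2\sum_{j<J}\mathbb E\big[\mathbf 1_{\mathcal G_{j+1}}\|\delta_j\|^2\big],\qquad E=\sum_{j<J}\mathbb E\big[\mathbf 1_{\mathcal G_{j+1}}e_j^2\big].$$
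Compactness makes $S$ finite. On each sample path, the indices $j$ for which $\mathcal G_{j+1}$ holds form an initial segment. Summing (10) over this segment gives
$$S\le L\Delta+E/2.\tag{12}$$

**Step 3: accumulated error.** Write $\overline{\phi_i}$ for the average of the query $\phi_i$ over all the data, and put
$$X_i=\|g_i-\overline{\phi_i}\|+s_i\sqrt{\tilde d}.$$
Given $\mathcal F_i$, the $K_i$ rounds are independent and unbiased. For an anchor, the variance formula for sampling without replacement, applied to clients and then to records, gives
$$\mathbb E\big[\|g_i-\overline{\phi_i}\|^2\mid\mathcal F_i\big]\le\frac1{kK_i}\Big(\frac{n-k}{n-1}\sigma_{\rm b}^2+\frac{\bar\rho\sigma_{\rm w}^2}\tau\Big).$$
For any other index, the same bound holds with $C$ in place of $\sigma_{\rm b}$ and $\sigma_{\rm w}$. Thus $\mathbb E[X_i^2\mid\mathcal F_i]$ is at most $2V/K_i$ for anchors, and at most $2C^2\nu^2/K_i$ otherwise.

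The sum $\sum_{i\in\mathcal C(j)}\lambda_i\overline{\phi_i}$ telescopes to $\bar v(x_j)$ plus the clipping bias at the anchor. On $\mathcal G_{j+1}$, we therefore have
$$e_j\le\beta_C+\sum_{i\in\mathcal C(j)}\lambda_iX_i.\tag{13}$$
A chain contains at most one index of each level. An index $i$ of level $b$ belongs exactly to the chains of the $2^b$ steps $j\in[i,i+2^b)$. For these steps, $\mathcal G_{j+1}\subset\mathcal G_i$.

For an index $i$ of level $b<h$, conditioning on $\mathcal F_i$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_i}\lambda_i^2X_i^2\big]\le\frac{2\nu^2L^2}{K_i}\,2^b\sum_{t=i^-}^{i-1}\mathbb E\big[\mathbf 1_{\mathcal G_{t+1}}\|\delta_t\|^2\big].$$
The intervals $[i^-,i)$ at a given level are disjoint. So the second moments of the level-$b$ terms in (13), restricted to $\mathcal G_{j+1}$ and summed over $j$, total at most
$$\frac{2\nu^2\,4^b}{2^{(3b-h)/2}K}\,S=2^{(b-h)/2}\,\frac{2^{h+1}\nu^2}{K}\,S.$$
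The corresponding total for anchors is at most $2JV/(2^hK)$. By Minkowski's inequality,
$$\sqrt E\le\sqrt J\beta_C+\sqrt{\frac{2JV}{2^hK}}+\sum_{0\le b<h}2^{(b-h)/4}\sqrt{\frac{2^{h+1}\nu^2S}{K}} .$$

If $h=0$, the last sum is empty. Otherwise $K\ge216\cdot2^h\nu^2$ and $\sum_b2^{(b-h)/4}\le6$, so the sum is at most $\sqrt{S/3}$. In both cases,
$$E\le E_0+S,\qquad E_0=3J\beta_C^2+\frac{6JV}{2^hK}.$$
Together with (12), this gives $S\le2L\Delta+E_0$ and $E\le2L\Delta+2E_0$. We use (11) on $\mathcal G_J$ and $\|\operatorname{grad}F\|\le G$ on its complement:
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le\frac{50S+2E}J+\zeta G^2\le\frac{104L\Delta}J+\frac{324V}{2^hK}+162\beta_C^2+\zeta G^2.\tag{14}$$

**Step 4: tuning.** By (7), $L\Delta/J\lesssim L\Delta/T+L\Delta/J_\star$ and $K\ge T/(8J)$. We also have $2^h\ge1$ and $2^h\ge\frac12\min\{J,K/(216\nu^2)\}$. Hence
$$\frac V{2^hK}\lesssim\min\Big\{\frac{VJ}T,\ \frac VT+\frac{V\nu^2J^2}{T^2}\Big\}.$$
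If $J=1$, the right side is at most $V/T$. Otherwise $J\le J_\star$, and the right side is at most $V/T+L\Delta/J_\star$, whichever term attains the maximum defining $J_\star$. Finally, $L\Delta/J_\star$ equals the minimum in Theorem 3. Substituting in (14) completes the proof. ∎

### A.3 Proof of Corollary 4

If $\mathcal R=G^2$, return $x_0$. Otherwise $\Gamma<1$, $\ell_f\Delta<G^2/\Gamma$ and $\mathcal R\ge G^2\Gamma$. Run Algorithm 1 with $v=\nabla f$, $k=n$, $B=m$, $\tau=1$, $C=G$, $\zeta=\Gamma$ and
$$L=\ell_f+\frac{G^2\Gamma}\Delta,\qquad T=4\Big\lceil\frac{L\Delta}{\mathcal R}\Big\rceil,\qquad \sigma_{\rm dp}=\frac{2G\sqrt T}{m\mu}.$$
Then $q=1$ and $\mu_0=\mu/\sqrt T$, so Proposition 1 gives $\mu$-GDP.

We have $T\lesssim1+\ell_f\Delta/\mathcal R\lesssim\Gamma^{-2}$ and $Q=T+\lceil nm^2\mu^2/4\rceil$. Therefore $\tilde d\lesssim d\log^4(2+nm^2\mu^2)$. Moreover,
$$\beta_C=0,\qquad V=G^2\nu^2,\qquad \frac{\nu^2}T=\frac{4\Gamma\tilde d}d.$$
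Theorem 3 bounds the error by a multiple of
$$\mathcal R+\frac{\tilde d}d\big((L\Delta G\Gamma)^{2/3}+G^2\Gamma\big).$$
Since $(L\Delta G\Gamma)^{2/3}\le(\ell_f\Delta G\Gamma)^{2/3}+G^2\Gamma^{4/3}\le\mathcal R$, the claim follows. ∎

## B Proofs of the lower bounds

Auxiliary notation in this appendix is local to it. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $|\cdot|$ denoting arc distance.

### B.1 Hidden critical points

Let $S$ be a compact smooth submanifold, and let $(\Phi_\theta)_{\theta\in\mathbb T}$ be smooth functions on its ambient space. Call the family *$(\Lambda,c)$-hiding* if, for uniform $\theta$ and every $x\in S$,
$$\Pr_\theta\big(\|\operatorname{grad}\Phi_\theta(x)\|<c\big)\le e^{-\Lambda}.$$
For an integer $a\ge1$ and a scale $r>0$, define
$$\mathcal M=\Big(\frac r{\sqrt a}S\Big)^a,\qquad \Psi_{\boldsymbol\theta}(x)=\frac ra\sum_{i=1}^a\Phi_{\theta_i}\Big(\frac{\sqrt a}rx_i\Big),\qquad\boldsymbol\theta\in\mathbb T^a.\tag{15}$$
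The squared gradient norm of $\Psi_{\boldsymbol\theta}$, ambient or Riemannian, is the average of those of its factors. A bound on the Hessians is divided by $r$, and a bound on the oscillation is multiplied by $r$.

Records are elements of $\mathbb T^a$ or a blank symbol $\bot$. The loss is
$$f(x;\boldsymbol\theta)=G\Psi_{\boldsymbol\theta}(x),\qquad f(x;\bot)=0.\tag{16}$$

**Lemma 7.** Let the family be $(\Lambda,c)$-hiding with $\Lambda\ge12$, and let $\boldsymbol\theta$ be uniform. Suppose that $\hat x$ has conditional law $\mathsf P_{\boldsymbol\theta}$, and that $\mathrm{KL}(\mathsf P_{\boldsymbol\theta}\|\mathsf P_\bot)\le a\Lambda/16$ for all $\boldsymbol\theta$ and some fixed law $\mathsf P_\bot$. Then
$$\Pr\big(\|\operatorname{grad}\Psi_{\boldsymbol\theta}(\hat x)\|^2\ge c^2/2\big)\ge1/2.$$

*Proof.* On the complementary event, more than $a/2$ factors have gradient norm below $c$. If $\hat x\sim\mathsf P_\bot$ were independent of $\boldsymbol\theta$, this would have probability at most $2^ae^{-a\Lambda/2}\le e^{-a\Lambda/4}$. By the data-processing inequality for the indicator of this event, its true probability is at most
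$$\frac{a\Lambda/16+\log2}{a\Lambda/4}\le\frac12.\qquad∎$$

### B.2 The surface

**Lemma 8.** There are universal constants $c_0,C_0>0$ such that, for every $\Lambda\ge1$, some compact smooth surface $S$ carries a $(\Lambda,c_0)$-hiding family with
$$\|\nabla\Phi_\theta\|\le1\ \text{on }S,\qquad\|\nabla^2\Phi_\theta\|_{\rm op}\le1\ \text{everywhere},\qquad\max_S\Phi_\theta-\min_S\Phi_\theta\le C_0\Lambda .$$

*Proof.* Fix a smooth function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\psi'>0$ on $(0,1)$. All implicit constants depend only on $\psi$. Put $I=\lceil2\Lambda\rceil+3$.

**Construction.** For $0\le t\le2I+2$ and $\omega\in\mathbb T$, let
$$A(t)=\int_0^t\big(1-\psi(s-5)\big)\,ds,\qquad Z(t)=-\int_t^{2I+2}\psi(s-4)\,ds,$$
$$y(t,\omega)=\big(A(t)\cos\omega,\ A(t)\sin\omega,\ Z(t)\big).$$
This is a flat disc for $t\le4$ and a cylinder for $t\ge6$. The profile curve is regular and injective because $A'+Z'>0$. The union of this lower half with its image under $y\mapsto-y$ is a smooth closed surface $S_0\subset\mathbb R^3$.

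For $2\le j\le I$, let $\Omega_j$ consist of $8\cdot2^j$ equally spaced angles. For $w\in\Omega_j$, define
$$\alpha_j(t)=\psi\Big(\frac{t-j}2\Big)\psi(I+j+1-t),\qquad \beta_{j,w}(\omega)=\psi\Big(\frac{8-2^j|\omega-w|}7\Big).$$
Let $u_{j,w}=\alpha_j\beta_{j,w}$ on the lower half of $S_0$, and $u_{j,w}=0$ on the upper half. These functions are smooth, since they vanish for $t\le2$ and for $t\ge2I+1$. With $u=(u_{j,w})_{j,w}$, the surface is the graph
$$S=\{(y,u(y),u(-y)):y\in S_0\}.$$

Given $\theta$, let $w_j\in\Omega_j$ be a nearest angle, so that $|w_j-\theta|\le2^{-j-1}$. For a universal $\kappa>0$ fixed below, set
$$\Phi_\theta(y,U,U')=\kappa y_3-\frac\kappa4(y_1\cos\theta+y_2\sin\theta)-\sum_{j=2}^I\psi(U_{j,w_j})+\sum_{j=2}^I\psi(U'_{j,w_j}).$$
The isometry $(y,U,U')\mapsto(-y,U',U)$ preserves $S$ and negates $\Phi_\theta$. It therefore suffices to study the lower half.

Write $\vartheta=\omega-\theta\in(-\pi,\pi]$ and $\beta_j=\beta_{j,w_j}$. On the lower half, $\Phi_\theta$ equals
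$$\varphi(t,\omega)=\kappa Z(t)-\frac\kappa4A(t)\cos\vartheta-\Xi(t,\omega),\qquad \Xi=\sum_j\psi(\alpha_j\beta_j).$$

**Upper bounds.** The ambient Hessian is diagonal with bounded entries, and the oscillation on $S$ is $O(I)$.

At any point, $0<\alpha_j<1$ for at most two indices $j$. The condition $0<\beta_j<1$ forces $1/2<2^j|\vartheta|<17/2$, which holds for at most five indices. Since $\psi'(0)=\psi'(1)=0$, at most seven terms of the sums contribute to the ambient gradient. Thus $\|\nabla\Phi_\theta\|\lesssim1$ on $S$.

**The metric.** Let $X(t,\omega)$ parametrise the lower half of $S$. For each $j$, only $O(1)$ of the functions $\beta_{j,w}$ are nonzero at a given $\omega$. At most two of the derivatives $\alpha_j'(t)$ are nonzero. Hence
$$\|\partial_tX\|\lesssim1,\qquad\|\partial_\omega X\|^2\lesssim A(t)^2+\sum_{2\le j<t}4^j .$$
In particular, $\|\partial_\omega X\|\lesssim t$ for $t\le5$, and $\|\partial_\omega X\|\lesssim2^t$ for all $t$. To prove $\|\operatorname{grad}\Phi_\theta\|\gtrsim1$ at a point with $t>0$, it suffices to show that $|\partial_t\varphi|\gtrsim1$ or that $|\partial_\omega\varphi|\gtrsim\|\partial_\omega X\|$.

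**Two derivative estimates.** First,
$$\partial_\omega\varphi=\frac\kappa4A\sin\vartheta-\sum_j\psi'(\alpha_j\beta_j)\,\alpha_j\beta_j'.\tag{17}$$
If $\beta_j'\ne0$, then $2^{-j}<|\omega-w_j|<2$, so $\omega-w_j$ has the sign of $\vartheta$. Every nonzero term of (17) therefore has the sign of $\vartheta$, and there is no cancellation.

Second, let $4\le t\le I+1$ and $j_0=\lceil t-3/2\rceil$. Then $3\le j_0\le I$ and $1/2<t-j_0\le3/2$. In this range, the second factor of each $\alpha_j$ equals one. So
$$\partial_t\Xi=\sum_j\psi'(\alpha_j\beta_j)\,\alpha_j'\beta_j$$
is a sum of nonnegative terms, and only indices with $0<t-j<2$ contribute.

If $|\vartheta|\le5\cdot2^{-j_0}$, then $\beta_{j_0}\ge\psi(2/7)$, $\alpha_{j_0}\in[\psi(1/4),\psi(3/4)]$ and $\alpha'_{j_0}\gtrsim1$. The term $j_0$ is then at least a universal constant $c_1>0$. Fix $\kappa=c_1/2$. Since $A',Z'\in[0,1]$,
$$4\le t\le I+1\ \text{ and }\ |\vartheta|\le5\cdot2^{-j_0}\quad\Longrightarrow\quad\partial_t\varphi\le-3\kappa/4.\tag{18}$$

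**Region $0<t\le5$.** Here $A(t)=t$. There are three cases.

- Suppose $|\vartheta|\le1/4$. For $t\le4$, we have $Z'=0$ and $\partial_t\Xi\ge0$, so $\partial_t\varphi\le-\frac\kappa4\cos\frac14$. For $4\le t\le5$, we have $j_0\le4$, so (18) applies.
- Suppose $|\vartheta|\ge\pi-1/4$. Every $\beta_j$ vanishes, so $\partial_t\varphi\ge\frac\kappa4\cos\frac14$.
- Otherwise, (17) gives $|\partial_\omega\varphi|\ge\frac\kappa4t\sin\frac14$.

The gradient bound extends to $t=0$ by continuity.

**Region $5\le t\le I+1$.** Here $Z'=1$, so $\partial_t\varphi\ge3\kappa/4-\partial_t\Xi$. In view of (18), the only remaining case is
$$|\vartheta|>5\cdot2^{-j_0},\qquad\partial_t\Xi>\kappa/2 .$$
Then some $j$ with $0<t-j<2$ satisfies $\psi'(\alpha_j\beta_j)\alpha_j'\beta_j>\kappa/4$. Each factor is bounded above, so $\psi'(\alpha_j\beta_j)\gtrsim1$ and $\beta_j\gtrsim1$. Since $\psi'(x)\lesssim x$ for $x\ge0$, we also get $\alpha_j\gtrsim1$.

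Next, $j\ge j_0-1$, so $2^j|\omega-w_j|\ge5/2-1/2=2$. The argument of $\psi$ in $\beta_j$ is thus at most $6/7$. It is bounded away from zero because $\beta_j\gtrsim1$. Hence $|\beta_j'|\gtrsim2^j\gtrsim2^t$, and (17) gives $|\partial_\omega\varphi|\gtrsim2^t$.

**Region $t\ge I+1$.** Here $\alpha_j'\le0$ for every $j<I$. If $|\vartheta|\ge9\cdot2^{-I}$, then $\beta_I=0$. Thus $\partial_t\Xi\le0$ and $\partial_t\varphi\ge3\kappa/4$.

At each point of $S$, the gradient norm is therefore at least a universal constant, unless $\theta$ lies in an arc of length $18\cdot2^{-I}$. That arc has probability at most $3\cdot2^{-I}\le e^{-\Lambda}$. Dividing $\Phi_\theta$ by a universal constant completes the proof. ∎

### B.3 Proof of Theorem 5

**The instance.** Put
$$\Lambda_\star=\Big(\frac{\ell_f\Delta}{C_0G^2\sqrt\Gamma}\Big)^{2/3},\qquad\Lambda=\max\{\Lambda_\star,768\},\qquad p=\min\Big\{1,\sqrt{\Gamma\Lambda/96}\Big\}.$$
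Since $G^2\Gamma\Lambda_\star\asymp(\ell_f\Delta G\Gamma)^{2/3}$, we have $G^2p^2\asymp\mathcal R$. We apply (15)–(16) in one of two ways.

- If $\Lambda_\star\ge768$, use the surface of Lemma 8, with $a=\lfloor d/2\rfloor$ and $r=G/\ell_f$. For odd $d$, multiply $\mathcal M$ by a circle that the loss ignores. The oscillation of $2pG\Psi_{\boldsymbol\theta}$ is at most $C_0\sqrt\Gamma\Lambda^{3/2}G^2/\ell_f=\Delta$.
- Otherwise, use the unit circle with $\Phi_\theta(y)=y_1\cos\theta+y_2\sin\theta$, $a=d$ and $r=\Delta/(4G)$. The gradient norm is $|\sin(\omega-\theta)|$, so this family is $(\Lambda,e^{-\Lambda})$-hiding, with $\Lambda=768$. The oscillation of $2pG\Psi_{\boldsymbol\theta}$ is again at most $\Delta$.

In both cases the loss has the required constants $G$ and $\ell_f$, we have $a\ge d/3$, and the family is $(\Lambda,c)$-hiding for a universal $c>0$.

**The data.** Draw $\boldsymbol\theta$ uniformly and put $b=mp$.

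- If $b\ge1$, each client holds $\lfloor b\rfloor$ copies of $\boldsymbol\theta$.
- If $b<1$, each client independently holds one copy with probability $b$.

All other records are blank. Then $F=\hat pG\Psi_{\boldsymbol\theta}$, where $\hat p$ is the fraction of nonblank records.

In the first case, $\hat p\in[p/2,p]$. In the second, $p<1$ and $nb\ge nb^2=d\Lambda/(96\mu^2)\ge16$, so Chebyshev's inequality applies. In both cases,
$$\Pr(p/2\le\hat p\le2p)\ge3/4.\tag{19}$$

**Information in the transcript.** Fix $\boldsymbol\theta$. Let $\mathsf P$ be the law of the transcript, $\mathsf P_\bot$ its law when all records are blank, and $\mathsf P^{i,0}$ its law when only the records of client $i$ are replaced by blanks.

The clients' datasets and private randomness are independent. Hence the conditional law of a message from client $i$, given the earlier messages, depends only on the law of that client's dataset.

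Expand $\mathrm{KL}(\mathsf P\|\mathsf P_\bot)$ by the chain rule. The server's messages contribute zero. The terms for the messages of client $i$ are exactly the terms in the expansion of $\mathrm{KL}(\mathsf P\|\mathsf P^{i,0})$. Thus
$$\mathrm{KL}(\mathsf P\|\mathsf P_\bot)=\sum_{i=1}^n\mathrm{KL}(\mathsf P\|\mathsf P^{i,0}).$$

We now use group privacy and Blackwell's theorem, as in Dong et al. (2022). If two databases differ in $l$ records, the two output laws of a $\mu$-GDP mechanism are the images of $\mathcal N(0,1)$ and $\mathcal N(l\mu,1)$ under a common Markov kernel. Their KL divergence is therefore at most $l^2\mu^2/2$. For $l=1$, their $\chi^2$ divergence is at most $e^{\mu^2}-1\le2\mu^2$.

If $b\ge1$, each summand above is at most $b^2\mu^2/2$. If $b<1$, write $\mathsf P=(1-b)\mathsf P^{i,0}+b\mathsf P^{i,1}$, where client $i$ holds one copy under $\mathsf P^{i,1}$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf P^{i,0})\le\chi^2(\mathsf P\|\mathsf P^{i,0})=b^2\chi^2(\mathsf P^{i,1}\|\mathsf P^{i,0})\le2b^2\mu^2.$$
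The last step uses joint convexity of $\chi^2$ to average over the other clients' data. In both cases,
$$\mathrm{KL}(\mathsf P\|\mathsf P_\bot)\le2nm^2\mu^2p^2\le\frac{d\Lambda}{48}\le\frac{a\Lambda}{16}.$$

**Conclusion.** By Lemma 7 and (19), with probability at least $1/4$ we have both $\hat p\in[p/2,2p]$ and $\|\operatorname{grad}\Psi_{\boldsymbol\theta}(\hat x)\|^2\ge c^2/2$. So there is a fixed database with $\hat p\in[p/2,2p]$ on which the second event has probability at least $1/4$. For this database, the oscillation of $F$ is at most $\Delta$, and
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\ge c^2G^2p^2/32\gtrsim\mathcal R.\qquad∎$$

### B.4 Proof of Proposition 6

Let $\Lambda\ge12$ and $M=\lceil e^\Lambda\rceil$. Let $l$ range over the odd integers from $1$ to $2M-1$, and put $\Sigma=\sum_l1/l\asymp\Lambda$. In $\mathbb C^M$, viewed as a real Euclidean space, define
$$X(\omega)=\Sigma^{-1/2}\big(l^{-3/2}e^{\mathrm il\omega}\big)_l,\qquad g_\theta=\Sigma^{-1/2}\big(l^{-1/2}e^{\mathrm il\theta}\big)_l,\qquad\Phi_\theta=\langle g_\theta,\cdot\rangle .$$
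The closed curve $X$ has unit speed, and its first coordinate shows that it is embedded. Also $\|g_\theta\|=1$. With $\vartheta=\omega-\theta$,
$$\|\operatorname{grad}\Phi_\theta(X(\omega))\|=\frac1\Sigma\Big|\sum_l\frac{\sin l\vartheta}l\Big|.$$

The sum is a partial Fourier sum of the square wave $\frac\pi4\operatorname{sign}(\sin\vartheta)$. These partial sums are uniformly bounded. By Abel summation, the remainder is at most $1/((2M+1)|\sin\vartheta|)$.

Hence the gradient norm is $O(1/\Lambda)$ everywhere, and it is at least $1/(4\Sigma)$ when $|\sin\vartheta|\ge1/M$. The remaining angles have probability at most $1/M$, so the family is $(\Lambda,1/(4\Sigma))$-hiding.

Apply (15)–(16) with $a=d$ and $r=1$, and let every record equal $\boldsymbol\theta$. Given the past, a release (1) is a tangent Gaussian whose mean has norm $O(G/\Lambda)$. On the blank database its mean is zero. By the chain rule and data processing,
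$$\mathrm{KL}(\mathsf P_{\boldsymbol\theta}\|\mathsf P_\bot)\lesssim\frac{k\tau TG^2}{\Lambda^2\sigma_{\rm dp}^2}=\frac d{\Lambda^2\Gamma'}.$$
Take $\Lambda$ to be a sufficiently large universal multiple of $(\Gamma')^{-1/3}$. The divergence is then at most $d\Lambda/16$. By Lemma 7, for some $\boldsymbol\theta$,
$$\mathbb E\|\operatorname{grad}F(\hat x)\|^2\gtrsim G^2/\Lambda^2\asymp G^2(\Gamma')^{2/3}.\qquad∎$$
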